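\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Online Facility Location with Predictions:\\ Tight Bounds for Every Error Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the competitive ratio of metric online facility location depends on the sizes of the prediction errors. Each of $n$ demands arrives with a prediction of the facility that serves it in the optimum. For every \emph{error profile}, that is, every bound on the sorted list of errors in units of $\OPT$, the optimal ratio equals an explicit quantity, the \emph{depth} of the profile, up to absolute constants. One deterministic algorithm attains the depth for arbitrary opening costs without knowing the profile. The lower bound holds on the line with unit opening costs, for randomized algorithms that know the profile. The algorithm is therefore optimal up to a constant for all monotone symmetric error measures at once.

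For errors of scale $\OPT/n$, the optimal ratio is $\Theta(1)$ if they are bounded, $\Theta(\log^* n)$ if their empirical distribution is sub-Gaussian, $\Theta(\log\log n)$ if their second moment is bounded, and $\Theta(\log n/\log\log n)$ if only their mean is bounded. The characterization extends to lists of predictions and to probabilistic forecasts. We also show that any $k$ online facility location algorithms can be combined at cost $O(\min_s \ALG_s+\OPT\log k)$, so choosing among them costs an additive term $\log k$ in the ratio rather than a factor $\log k$.
\end{abstract}

\section{Introduction}

An instance of online facility location (OFL) consists of a metric space $(\calX,d)$, a finite set $\calF\subseteq\calX$ of facilities with opening costs $w:\calF\to\mathbb{R}_{>0}$, and demands $x_1,\dots,x_n\in\calX$. The facilities and their costs are known in advance, and the demands are revealed one by one. When $x_i$ appears, the algorithm may open facilities, and it must then commit $x_i$ to an open facility $f_i$. If $F$ is the set it has opened by the end, it pays
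\[
\sum_{f\in F}w(f)+\sum_{i=1}^n d(x_i,f_i).
\]
The optimal competitive ratio is $\Theta(\log n/\log\log n)$ \citep{Mey01,Fot08}.

\citet{JLLTZ22} and \citet{FGGPT25} asked how much this improves when each $x_i$ comes with a prediction $p_i\in\calX$ of the facility $f_i^*$ that serves it in an optimal solution. The errors $\eta_i=d(p_i,f_i^*)$ form a vector, and each of these papers compresses it into one number. Jiang et al.\ use the maximum error. They argue that a bound of order $\OPT$ on the total error is useless, but they also observe that one bad prediction ruins the maximum, and they give a variant that discards outliers. Fotakis et al.\ use the total error, and obtain a constant ratio when it is polynomially smaller than $\OPT$. This leaves a basic question. \emph{Which property of the errors determines the competitive ratio, and can one algorithm be optimal however the error is measured?}

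\subsection{Our Results}

We answer this question by working with the whole sorted error vector. Logarithms are in base $2$, and we set $1/0=\infty$ and $1/\infty=0$.

\begin{definition}[Profile and depth]\label{def:depth}
A \emph{profile} is a non-increasing function $e:\{1,\dots,n\}\to[0,\infty]$. An instance with $n$ demands \emph{obeys} $e$ if, for some optimal solution and every $t$, the $t$-th largest error is at most $e(t)\cdot\OPT$. A \emph{cascade} of length $h$ is a sequence of integers $1\le t_1<\dots<t_h\le n$ such that
\[
t_{j+1}\ \ge\ \max\Big\{h\,t_j,\ \frac{1}{e(t_j)}\Big\}\qquad\text{for all }j<h .
\]
The \emph{depth} $H(e)$ is the largest length of a cascade.
\end{definition}

\begin{theorem}\label{thm:ub}
There is a deterministic algorithm for OFL with predictions and arbitrary opening costs that, for every profile $e$, is $O(H(e))$-competitive on the instances obeying $e$. It is not given $e$, $n$ or $\OPT$.
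\end{theorem}

\begin{theorem}\label{thm:lb}
For every profile $e$, every randomized online algorithm has ratio $\Omega(H(e))$ on the instances obeying $e$. This holds even if the algorithm knows $e$, the metric is a subset of the real line, and all opening costs are $1$.
\end{theorem}

The hidden constants are absolute. For $x\ge1$, let $\psi(x)$ be the largest integer $h\ge1$ with $h^{h-1}\le x$, so that $\psi(x)=\Theta(\log x/\log\log x)$ for large $x$. Perfect predictions have depth $1$, and every profile has depth at most $\psi(n)$. Thus the algorithm is $O(1)$-consistent and $O(\log n/\log\log n)$-robust.

\paragraph{All error measures at once.}
Consider any condition on the vector $(\eta_i/\OPT)_i$ that is \emph{symmetric} (invariant under permutations) and \emph{monotone} (preserved when errors decrease). Upper bounds on symmetric norms, quantiles and trimmed norms are examples. If an instance satisfies the condition and $e$ is its sorted normalized error vector, then every instance obeying $e$ satisfies it too. So the optimal ratio under the condition is $\Theta(\max_e H(e))$, with the maximum over the profiles that satisfy it, and the same algorithm attains this ratio for every such condition. Evaluating the depth gives the following.

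\begin{corollary}\label{cor:table}
Let $n\ge4$, $1\le R\le n$ and $\tau\in\{1,\dots,n\}$, and write $z_i=n\eta_i/\OPT$. The optimal deterministic and randomized ratios are as follows. In row~(c) the constants depend on $q$.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
& condition on the errors & optimal ratio\\
\midrule
(a) maximum, with outliers & $z_i\le R$ for all but at most $\tau-1$ demands & $\Theta(\psi(\tau)+\psi(R))$\\[2pt]
(b) sub-Gaussian & $\frac1n\sum_i 2^{(z_i/R)^2}\le 2$ & $\Theta(\log^*n+\psi(R))$\\[2pt]
(c) $q$-th moment, $q>1$ & $\frac1n\sum_i z_i^q\le R^q$ & $\Theta(\log\log n+\psi(R))$\\[2pt]
(d) mean & $\frac1n\sum_i z_i\le R$ & $\Theta(\psi(n))$\\
\bottomrule
\end{tabular}
\end{center}
Moreover, for every non-decreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, the optimal ratio under the condition $\frac1n\sum_i\Phi(z_i)\le1$ tends to infinity with $n$.
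\end{corollary}

The last statement supports the view of \citet{JLLTZ22} that the maximum error is special: no average of a fixed loss of the $z_i$ can replace it in a constant bound. Rows (b) and (c) show that the price of replacing it is nevertheless very small.

The instances behind Theorem~\ref{thm:lb} have $p_i=x_i$, and any algorithm can supply this prediction to itself. Hence the results above also characterize classical OFL \emph{without} predictions, with the optimal connection costs $d(x_i,f_i^*)$ in the role of the errors.

\paragraph{Several predictions.}
We prove both theorems in a wider model, where a prediction is a probability distribution (Theorems~\ref{thm:ubgen} and~\ref{thm:lbgen}). This covers lists of $k$ predictions, with the error measured to the nearest entry. One may instead have $k$ predictors, of which an unknown one is good throughout. For this case we prove a theorem that involves no error measure.

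\begin{theorem}\label{thm:combine}
Given $k\ge2$ online algorithms for OFL with arbitrary opening costs, there is an online algorithm that simulates them, uses no randomness of its own, and on every instance pays
\[
O\Big(\min_{1\le s\le k}\ALG_s+\OPT\cdot\log k\Big),
\]
where $\ALG_s$ is the cost of the $s$-th algorithm on that instance.
\end{theorem}

The second term cannot be improved when $\psi(n)\ge\log k$. Combining the theorems gives tight bounds for both kinds of multiple predictions, and separates them.

\begin{corollary}\label{cor:multi}
Suppose each demand receives one prediction from each of $k\ge2$ predictors.
\begin{enumerate}
\item[(i)] If the errors of one unknown predictor obey $e$, the optimal ratio is $\Theta(\min\{H(e)+\log k,\ \psi(n)\})$.
\item[(ii)] Fix $q>1$, let $k\le2^{\sqrt{\log n}}$ and $n\ge4$, and consider the condition $\frac1n\sum_i z_i^q\le1$. If it holds for one unknown predictor, the optimal ratio is $\Theta(\log k+\log\log n)$. If it holds for the errors of the best prediction of each demand, the optimal ratio is $\Theta(\log k\cdot\log\log n)$.
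\end{enumerate}
\end{corollary}

\paragraph{Comparison to previous work.}
In the notation of Corollary~\ref{cor:table}, \citet{JLLTZ22} give a randomized algorithm with ratio $O(1+\log\tau+\log R)$ for row (a). They prove a lower bound of $\Omega(\log R/\log\log n)$ for $\tau=1$. Row (d) follows from their lower bound and the algorithm of \citet{Fot08}. \citet{FGGPT25} find the optimal dependence on the total error when opening costs are uniform. The total error is monotone and symmetric, so our algorithm is optimal for it as well, deterministically and with arbitrary costs. Under a second-moment condition with $R=1$, neither of these earlier guarantees beats the ratio $O(\log n/\log\log n)$ that needs no predictions, whereas the true answer is $\Theta(\log\log n)$.

With $k$ suggestions per demand, \citet{AGKP22} compute a fractional solution within a factor $O(\log k)$ of the best solution supported by the suggestions, and \citet{LPS26} study how to round fractional solutions online. Their benchmark may switch between suggestions, while that of Theorem~\ref{thm:combine} may not. In exchange, our $\log k$ multiplies only $\OPT$, however costly the suggestions are.

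\subsection{Technical Overview}

\paragraph{Where the depth comes from.}
Think of one optimal facility $f^*$ of cost $1$, with $\OPT$ about $1$. An open facility at distance $1/t$ from $f^*$ can serve $t$ demands for an extra cost of $1$. Among any $t$ demands, one has a prediction within about $e(t)$ of $f^*$. A facility there would last for $1/e(t)$ demands. The ratio should thus be the number of iterations of $t\mapsto1/e(t)$ needed to pass $n$. The demands themselves give a second way to advance: an algorithm that can afford $h$ times the optimal connection cost may replace $t$ by $ht$. A cascade is a sequence that grows at least as fast as both rules. For the lower bound, we fit the scales of the binary tree of \citet{Fot08} to a longest cascade.

\paragraph{A deterministic online net.}
The algorithm has to make this progress without knowing the clusters, their opening costs, or which predictions are good. Following \citet{JLLTZ22}, we use the cost of serving a demand as a budget for acting on its prediction. We deposit the budget as mass in the metric space. Our main tool (Lemma~\ref{lem:net}) then guarantees that whenever a ball of radius $r$ around a facility $f$ holds mass $2w(f)$, some facility within $14r$ of $f$ is open. It does so for all $f$ and $r$ simultaneously, at a cost of three times the mass. The idea of opening a facility in the smallest ball that holds a majority of the accumulated mass is from \citet{Fot08}. Our addition is an invariant on the mass already spent, which gives the guarantee for every ball without reference to an optimal solution. For distributions we add a multiplicative update, in the spirit of \citet{AAABN09} and \citet{AGKP22}.

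\paragraph{Combining algorithms.}
We run weighted majority \citep{LW94}, but we do not score an algorithm by its cost. We reward it when the facilities it has recently used lie close to the demands for which we are now paying. The net guarantees that only a small fraction of the weight is rewarded at any time. A geometric argument shows that an algorithm much cheaper than ours is rewarded most of the time. These two facts can coexist for only $O(\log k)$ epochs.

\subsection{Related Work}

The consistency--robustness framework is due to \citet{LV21}. \citet{ACLPR21} study OFL with several suggested facility sets given in advance. Predictions of the demand set, a different model from ours, are treated by \citet{APT22}, \citet{BLMMSS22} and \citet{JSV25}. Other ways around the worst-case bound include a sample of the input \citep{AFGS22,HKLNP26} and random arrival order \citep{Mey01,KNR23,HJ26,PT26}. Our arrival order is adversarial, as are the directions of the errors.

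General methods for combining $k$ online algorithms lose a factor that grows with $k$ \citep{ABM93}, or an additive term of $\log k$ times the cost of switching \citep{BB00}. In OFL a switch can cost as much as all the facilities an algorithm has opened, which may far exceed $\OPT$. Finally, the recursion behind our $\log\log n$ bound resembles the one in stochastic learning with few switches \citep{CDS13}.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$, $w(S)=\sum_{f\in S}w(f)$, and $B(y,r)$ for the closed ball of radius $r$ around $y$. The distance to the empty set is $\infty$. All measures have finite support, and $\delta_y$ is the unit mass at $y$. For $S\subseteq\calX$, let $c(S)$ be the least opening cost of a facility in $S$, or $\infty$ if there is none. We abbreviate $c(B(f,r))$ to $c(f,r)$. Given an optimal solution, $F^*$ is its set of facilities and $d_i=d(x_i,f_i^*)$, so $\OPT=w(F^*)+\sum_i d_i$. We have not optimized constants.

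In the general model, demand $i$ comes with a \emph{forecast} $\pi_i$, a probability measure on $\calX$. For an integer $\ell\ge1$, its \emph{level-$\ell$ error} is
\[
\eta_{i,\ell}=\min\{r\ge0:\ \pi_i(B(f_i^*,r))>2^{-\ell}\}.
\]

\begin{definition}\label{def:gen}
A \emph{profile with $L$ levels} is a tuple $e=(e_1,\dots,e_L)$ of non-increasing functions $[n]\to[0,\infty]$. An instance \emph{obeys} $e$ if, for some optimal solution and all $\ell\in[L]$ and $t\in[n]$, the $t$-th largest level-$\ell$ error is at most $e_\ell(t)\cdot\OPT$. A \emph{cascade} of length $h$ is a sequence of integers $1\le t_1<\dots<t_h\le n$ with
\[
t_{j+1}\ge h\,t_j\quad(j<h),\qquad t_{j+\ell}\ge\frac1{e_\ell(t_j)}\quad(\ell\in[L],\ j+\ell\le h).
\]
The \emph{depth} $H(e)$ is the largest length of a cascade.
\end{definition}

Definition~\ref{def:depth} is the case $L=1$ and $\pi_i=\delta_{p_i}$. If $\pi_i$ is uniform on a list of at most $k$ points and $\ell=1+\lfloor\log k\rfloor$, then $\eta_{i,\ell}$ is the distance from $f_i^*$ to the list.

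\section{Our Algorithm: Deposit and Cover}\label{sec:alg}

Algorithm~\ref{alg:main} keeps the set $F$ of open facilities, a measure $\mu$ of deposited mass, and a measure $\nu\le\mu$ of mass already spent. It serves each demand greedily, and we call the greedy cost $a_i$ the \emph{payment} of demand $i$. It then deposits this amount three times: at the demand, according to the forecast, and in proportion to the mass already near the demand. Finally \textsc{Net} turns mass into facilities. A pair $(f,r)$ with $f\in\calF$ and $r\ge0$ is \emph{overloaded} if
\[
d(f,F)>7r\quad\text{and}\quad\nu(B(f,r))>c(f,r).
\]

\begin{algorithm}[t]
\caption{Deposit and Cover}\label{alg:main}
\begin{algorithmic}[1]
\State $F\gets\emptyset$, $\mu\gets0$, $\nu\gets0$
\For{each demand $x_i$ with forecast $\pi_i$}
  \State $a_i\gets\min\{d(x_i,F),\ \min_{f\in\calF}(w(f)+d(x_i,f))\}$
  \If{$a_i<d(x_i,F)$} open a facility $f$ minimizing $w(f)+d(x_i,f)$ \EndIf
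  \State assign $x_i$ to a nearest open facility
  \State $B_i\gets B(x_i,a_i/30)$
  \State $\mu\gets\mu+a_i\big(\delta_{x_i}+\pi_i+\mu(\,\cdot\cap B_i)/\mu(B_i)\big)$ \Comment{omit the last term if $\mu(B_i)=0$}
  \State run \textsc{Net}
\EndFor
\Procedure{Net}{}
  \While{some $f\in\calF$, $r\ge0$ have $d(f,F)>14r$ and $(\mu-\nu)(B(f,r))\ge c(f,2r)$}
    \State increase $\nu$ inside $B(f,r)$ by total mass $c(f,2r)$, keeping $\nu\le\mu$ \label{ln:spend}
    \State open a cheapest facility in $B(f,2r)$ \label{ln:first}
    \If{some pair is overloaded}
      \State take an overloaded $(f',r')$ with least $r'$; open a cheapest facility in $B(f',r')$ \label{ln:second}
    \EndIf
  \EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

In \textsc{Net} it suffices to examine the radii $d(f,y)$ and $d(f,y)/2$ for $y\in\calF\cup\operatorname{supp}\mu$, because rounding $r$ down to such a value preserves both tests. In particular the least radius in line~\ref{ln:second} exists. Each iteration opens a new facility in line~\ref{ln:first}. So the algorithm terminates after polynomially many arithmetic operations.

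The following theorem contains Theorem~\ref{thm:ub}.

\begin{theorem}\label{thm:ubgen}
For every $L$ and every profile $e$ with $L$ levels, Algorithm~\ref{alg:main} pays $O(H(e))\cdot\OPT$ on each instance obeying $e$. The hidden constant is absolute.
\end{theorem}

\paragraph{Algorithm analysis.}
Let $F_i$ and $\mu_i$ be the values of $F$ and $\mu$ after demand $i$ has been processed, and write $a(J)=\sum_{i\in J}a_i$. Everything we need about \textsc{Net} is in the next lemma. We prove it in Section~\ref{sec:net}, after deriving the theorem from it.

\begin{lemma}[Online net]\label{lem:net}
The facilities opened by \textsc{Net} cost at most $3\mu_n(\calX)$ in total. For all $0\le i\le n$, $f\in\calF$ and $r\ge0$,
\[
d(f,F_i)>14r\quad\Longrightarrow\quad\mu_i(B(f,r))<2w(f).
\]
\end{lemma}

Serving demand $i$ costs at most $a_i$, and $\mu_n(\calX)\le3a([n])$. The total cost $\ALG$ and the payments therefore satisfy
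\begin{equation}\label{eq:basic}
\ALG\le10\,a([n]),\qquad a_i\le w(f_i^*)+d_i\le\OPT,\qquad d(x_i,F_i)\le a_i\le d(x_i,F_{i-1}).
\end{equation}

\begin{lemma}\label{lem:local}
If $a_i>0$ and $g$ is a facility in $B_i$, then $\mu_{i-1}(B_i)<2w(g)$ and $a_i\le2w(g)$.
\end{lemma}
\begin{proof}
We have $B_i\subseteq B(g,a_i/15)$ and $d(g,F_{i-1})\ge a_i-a_i/30>14a_i/15$, so Lemma~\ref{lem:net} gives the first claim. The second follows from $a_i\le w(g)+a_i/30$.
\end{proof}

The next lemma limits what we can pay while demands or forecasts keep pointing to the same small set.

\begin{lemma}\label{lem:lock}
Let $S\subseteq\calX$ contain a facility $g$, and let $J$ be a set of demands such that $a_i>0$ and $S\subseteq B_i$ for all $i\in J$.
\begin{enumerate}
\item[(a)] If $x_i\in S$ for all $i\in J$, then $a(J)\le4w(g)$.
\item[(b)] If $\ell\ge1$ and $\pi_i(S)\ge2^{-\ell}$ for all $i\in J$, then $a(J)\le6\ell\,w(g)$.
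\end{enumerate}
\end{lemma}
\begin{proof}
Assume $J\neq\emptyset$, let $m=\max J$, and put $W=2w(g)$. By Lemma~\ref{lem:local}, every $i\in J$ has $\mu_{i-1}(S)\le\mu_{i-1}(B_i)<W$ and $a_i\le W$. In case (a), $a(J\setminus\{m\})\le\mu_{m-1}(S)<W$, so $a(J)\le2W$.

In case (b), let $Z_i=\mu_i(S)+2^{-\ell}W$, which never decreases. For $i\in J$, the second and third deposits add at least $a_i2^{-\ell}+a_i\mu_{i-1}(S)/W$ to the mass of $S$. Since $a_i/W\le1$,
\[
Z_i\ge(1+a_i/W)\,Z_{i-1}\ge2^{a_i/W}Z_{i-1}.
\]
As $Z_0=2^{-\ell}W$ and $Z_{m-1}<2W$, we get $a(J\setminus\{m\})\le(\ell+1)W$. Hence $a(J)\le(\ell+2)W\le6\ell\,w(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ubgen}]
Let $\lambda=H(e)+1\ge2$. Set $t_1=1$, and as long as $t_{j-1}\le n$ define
\[
t_j=\max\Big\{\lambda t_{j-1},\ \max_{1\le\ell\le\min\{L,j-1\}}\big\lceil1/e_\ell(t_{j-\ell})\big\rceil\Big\}.
\]
Let $m$ be the first index with $t_m>n$, where $t_m=\infty$ is allowed. Then $m\le\lambda$, since otherwise $t_1,\dots,t_\lambda$ would be a cascade longer than $H(e)$. Put $r_j=2\,\OPT/t_j$.

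Give each $j\ge2$ a \emph{predecessor} $j'$. If $t_j=\lambda t_{j-1}$, let $j'=j-1$. Otherwise let $j'=j-\ell$ for some $\ell$ attaining the maximum. Following predecessors leads from $m$ to $1$.

Call demand $i$ \emph{expensive} if $a_i>60d_i$ and $a_i>60r_m$. The other demands pay at most $60\sum_i d_i+60nr_m\le180\,\OPT$ in total. Since $a_i\le\OPT\le60r_1$, the expensive demands are partitioned into the sets
\[
G_j=\{i\text{ expensive}:\ 60r_j<a_i\le60r_{j'}\},
\]
one for each step from $j$ to $j'$ on the path. For $i\in G_j$ we have $d_i+r_j<a_i/30$, and so $B(f_i^*,r_j)\subseteq B_i$. Thus, for each $f\in F^*$, Lemma~\ref{lem:lock} can be used with $g=f$ and $S=B(f,r_j)$ on demands of $G_j$ with $f_i^*=f$.

\emph{Case 1: $t_j=\lambda t_{j-1}$.} By Lemma~\ref{lem:lock}(a), the demands of $G_j$ with $d_i\le r_j$ pay at most $4w(F^*)$ in total. Every other demand of $G_j$ has $a_i\le60\lambda r_j<60\lambda d_i$.

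\emph{Case 2: $t_j=\lceil1/e_\ell(t_{j'})\rceil$ with $\ell=j-j'$.} Since $t_j\ge2$, we have $e_\ell(t_{j'})\le2/t_j$, that is, $e_\ell(t_{j'})\cdot\OPT\le r_j$. So fewer than $t_{j'}$ demands have $\eta_{i,\ell}>r_j$, and those in $G_j$ pay at most $t_{j'}\cdot60r_{j'}=120\,\OPT$. The remaining demands of $G_j$ have $\pi_i(B(f_i^*,r_j))>2^{-\ell}$, and they pay at most $6\ell\,w(F^*)$ by Lemma~\ref{lem:lock}(b).

In both cases $a(G_j)\le126(j-j')\,\OPT+60\lambda\sum_{i\in G_j}d_i$. Summing along the path,
\[
a([n])\le\big(180+126(m-1)+60\lambda\big)\,\OPT=O(H(e))\cdot\OPT .
\]
The theorem follows from \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}\label{sec:net}

We show that \emph{no pair is overloaded}, except in the middle of an iteration of \textsc{Net}. This is true at the start, when $\nu=0$. Depositing mass does not change $\nu$, and opening a facility cannot make a pair overloaded. So consider one iteration, triggered by $(f,r)$, and assume that the invariant holds before it. Let $\gamma=c(f,2r)$.

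Before the iteration $d(f,F)>7\cdot2r$, so the invariant gives $\nu(B(f,2r))\le\gamma$. After line~\ref{ln:spend},
\begin{equation}\label{eq:twice}
\nu(B(f,2r))\le2\gamma .
\end{equation}
Line~\ref{ln:first} opens a facility $g\in B(f,2r)$ of cost $\gamma$. Let $(f_1,r_1)$ be any pair that is overloaded after this line. It was not overloaded before, so its ball has received spent mass and meets $B(f,r)$. Hence $d(f_1,f)\le r_1+r$, and
\[
7r_1<d(f_1,g)\le r_1+3r .
\]
This gives $r_1<r/2$, and so $B(f_1,r_1)\subseteq B(f,r+2r_1)\subseteq B(f,2r)$. Consequently
\begin{equation}\label{eq:majority}
\gamma\le c(f_1,r_1)<\nu(B(f_1,r_1))\le2\gamma .
\end{equation}
By \eqref{eq:twice} and \eqref{eq:majority}, the ball of each overloaded pair holds more than half of the spent mass of $B(f,2r)$. Any two of these balls therefore intersect.

Line~\ref{ln:second} picks an overloaded pair $(f',r')$ of least radius and opens a facility $g'\in B(f',r')$. By \eqref{eq:majority}, $w(g')<2\gamma$. Every overloaded pair $(f_1,r_1)$ satisfies $d(f_1,g')\le r_1+2r'\le3r_1$, so it stops being overloaded. The invariant is restored.

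The iteration spends mass $\gamma$ and opens facilities of total cost at most $3\gamma$. As $\nu\le\mu$, this proves the cost bound. When \textsc{Net} returns, any $(f,r)$ with $d(f,F)>14r$ fails the mass test of the loop and is not overloaded. Thus
\[
\mu(B(f,r))=(\mu-\nu)(B(f,r))+\nu(B(f,r))<c(f,2r)+c(f,r)\le2w(f).
\]
For $i=0$ the claim holds because $\mu_0=0$. \qed

\section{Lower Bound}\label{sec:lb}

We use the random root-to-leaf path of \citet{Fot08}, which also underlies the lower bounds of \citet{JLLTZ22} and \citet{FGGPT25}. In those constructions the scales form a geometric sequence. Here a cascade dictates them. The case $L=1$ of the next theorem is Theorem~\ref{thm:lb}.

\begin{theorem}\label{thm:lbgen}
For every profile $e$ with $L$ levels, every randomized online algorithm has ratio at least $\max\{1,(H(e)-2)/32\}$ on the instances obeying $e$. This holds even if $\calX=\calF\subset\mathbb{R}$, all opening costs are $1$, and each forecast is uniform on at most $2^{L-1}$ points. For $L=1$ one may take $\pi_i=\delta_{x_i}$.
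\end{theorem}

\begin{proof}
Instances on a single point obey every profile, so the bound $1$ is trivial. Let $t_1<\dots<t_h$ be a cascade with $h=H(e)\ge3$. By Yao's principle, it suffices to give a distribution on instances obeying $e$ with $\OPT<2$, on which every deterministic algorithm pays at least $(h-2)/16$ in expectation.

\paragraph{The instances.}
Let $s_j=1/(4t_j)$. Set $v_1=0$ and $v_j=v_{j-1}\pm s_j$ for $2\le j\le h$, with independent uniform signs. Let $\calX=\calF$ be the set of all possible values of $v_1,\dots,v_h$. Since $s_{j+1}\le s_j/3$, different sign sequences give different values of $v_j$, and
\begin{equation}\label{eq:tail}
|v_{j'}-v_j|\le2s_{j+1}=\frac1{2t_{j+1}}\qquad(j<j'\le h).
\end{equation}
With $t_0=0$, phase $j$ consists of the demands $t_{j-1}<i\le t_j$. Phase $h$ also includes the demands after $t_h$. The demands of phase $j$ are placed at $v_j$. Their forecast is the conditional distribution of $v_{\min\{j+L-1,h\}}$ given $v_1,\dots,v_j$.

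\paragraph{The optimum.}
By \eqref{eq:tail}, opening only $v_h$ costs at most $1+\sum_{j<h}t_j/(2t_{j+1})<2$. So an optimal solution opens exactly one facility. More than half of the demands are at $v_h$, which makes $v_h$ the best choice. Hence $f_i^*=v_h$ for all $i$, and $1\le\OPT<2$.

\paragraph{The errors.}
Take a demand $i$ in phase $j$ and a level $\ell\le L$, and let $j'=\min\{j+\ell-1,h\}$. The points of its forecast whose signs agree with the true signs up to index $j'$ have total probability $2^{j-j'}>2^{-\ell}$. If $j+\ell>h$, the only such point is $v_h$, and $\eta_{i,\ell}=0$. Otherwise \eqref{eq:tail} places these points and $v_h$ within $1/(2t_{j+\ell})$ of $v_{j'}$, so
\[
\eta_{i,\ell}\le1/t_{j+\ell}\le e_\ell(t_j)\le e_\ell(i).
\]
Thus $\eta_{i,\ell}\le e_\ell(i)\cdot\OPT$ for every $i$. Since $e_\ell$ is non-increasing, the instance obeys $e$.

\paragraph{The cost of an algorithm.}
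For $j\ge2$ let $I_j=[v_j-s_j/2,\,v_j+s_j/2]$. Given $v_j$, the two possible intervals $I_{j+1}$ are disjoint and contained in $I_j$. For $2\le j<h$, let $C_j$ be the connection cost of phase $j$ plus the number of facilities ever opened in $I_j\setminus I_{j+1}$. The algorithm pays at least $\sum_jC_j$.

Condition on $v_1,\dots,v_j$. This fixes the input and the algorithm's actions up to the end of phase $j$. If no facility is open in $I_j$ at that time, the phase has cost at least $(t_j-t_{j-1})s_j/2\ge1/16$. Otherwise some open facility lies in $I_j$, and it falls outside $I_{j+1}$ with probability at least $1/2$. In either case $\mathbb{E}[C_j]\ge1/16$, as required.
\end{proof}

\section{Combining Several Algorithms}\label{sec:combine}

We now prove Theorem~\ref{thm:combine}. The argument holds for every outcome of the coins of the given algorithms. Let $p_i^s$ be the facility to which algorithm $s$ assigns $x_i$. We keep weights $\omega_1,\dots,\omega_k$, initially $1$, and run Algorithm~\ref{alg:main} with the forecasts
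\[
\pi_i=\sum_s\omega_s\,\delta_{p_i^s}\Big/\sum_s\omega_s .
\]

\paragraph{Updating the weights.}
Let $E=6\lceil\log k\rceil$ and $A_i=a([i])$, and note that $A_1>0$. For each integer $b$, cut $[2^b,2^{b+1})$ into $E$ equal half-open intervals. A demand $i\ge2$ belongs to \emph{round} $b$ if $A_{i-1}\in[2^b,2^{b+1})$, and the interval containing $A_{i-1}$ determines its \emph{epoch}. The first demand belongs to no round. Demands with payment $0$ change nothing, and we ignore them.

For a demand $i$, let $\sigma_i^s$ be the total payment of the earlier demands $j$ of the same epoch with $p_j^s\in B_i$. Call $i$ a \emph{hit} for $s$ if $\sigma_i^s\ge16\,c(B_i)$, and a \emph{miss} otherwise. Algorithm $s$ \emph{wins} an epoch if its hits account for at least half of the payment of that epoch. At the end of each nonempty epoch, the weights of the winners are doubled. At the start of each round, all weights are reset to $1$.

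\begin{lemma}\label{lem:wins}
In any round, each algorithm wins fewer than $E/2$ epochs.
\end{lemma}
\begin{proof}
The weights are fixed within an epoch. So the weighted average of $\sigma_i^s$ over $s$ is the mass that the earlier forecasts of the epoch deposited in $B_i$. If $c(B_i)$ is finite, this mass is below $2c(B_i)$ by Lemma~\ref{lem:local}, and so $i$ is a hit for at most $1/8$ of the weight. If $c(B_i)=\infty$, it is a hit for no algorithm. Averaging over the epoch in proportion to the payments, the winners hold at most $1/4$ of the weight. The total weight thus grows by a factor of at most $5/4$ per epoch. An algorithm with $E/2$ wins would give $2^{E/2}\le k(5/4)^E$. This is false, because $2^3(4/5)^6>2$.
\end{proof}

\begin{lemma}\label{lem:miss}
In any round, the misses of algorithm $s$ have total payment $O(\ALG_s+E\cdot\OPT)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:combine}]
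Choose $b$ with $2^{b+1}\le A_n<2^{b+2}$. By \eqref{eq:basic}, it suffices to show $2^b=O(\ALG_s+E\cdot\OPT)$ for every $s$. We may assume that $Q=2^b/E$ is at least $2\,\OPT$. Each payment is at most $\OPT$, so each of the $E$ epochs of round $b$ has payment at least $Q-\OPT\ge Q/2$. By Lemma~\ref{lem:wins}, the misses of $s$ in this round pay at least $(E/2)(Q/4)=2^b/8$. Now apply Lemma~\ref{lem:miss}.
\end{proof}

\paragraph{Tightness.}
Take the instances of Section~\ref{sec:lb} with $h=\min\{1+\lfloor\log k\rfloor,\psi(n)\}$ and $t_j=h^{j-1}$, assuming $h\ge3$. The point $v_h$ has at most $k$ possible values. For each value, take the algorithm that serves all demands there, or the predictor that always outputs it. These reveal nothing about the signs, so every online algorithm still has ratio $\Omega(h)$. Yet one of the algorithms is optimal, and one of the predictors is perfect.

\subsection{Proof of Lemma~\ref{lem:miss}}

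Fix $s$ and a round, and write $p_i=p_i^s$. Let $Y$ consist of $F^*$ and all facilities that algorithm $s$ ever opens. Then $w(Y)\le\OPT+\ALG_s\le2\,\ALG_s$.

The demands with $\max\{d_i,d(x_i,p_i)\}>a_i/2000$ pay at most $2000(\OPT+\ALG_s)$ in total. Call any other demand of the round \emph{crowded} if some $y\in Y$ satisfies
\[
a_i/150<d(x_i,y)\le a_i/30,
\]
and \emph{clean} otherwise.

\paragraph{Crowded demands.}
We show that these pay at most $56\,w(Y)$, whether or not they are misses. A \emph{$\rho$-cover} is a set $Z\subseteq Y$ with $d(y,Z)\le\rho$ for all $y\in Y$. Let $W(\rho)$ be the least value of $w(Z)$ over $\rho$-covers. The function $W$ is non-increasing and takes values in $[0,w(Y)]$.

Fix $\rho=2^u$ with $u\in\mathbb{Z}$, and a $\rho$-cover $Z$ with $w(Z)=W(\rho)$. Join two distinct points of $Z$ if their distance is at most $70\rho$, and let $Z'$ be the set of non-isolated vertices of this graph.

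Consider a crowded demand with $1000\rho\le a_i<2000\rho$ and witness $y$. Pick $z,z'\in Z$ within distance $\rho$ of $f_i^*$ and $y$, respectively. Then $d(x_i,z)\le2\rho$ and $5\rho<d(x_i,z')<68\rho$, so $z\in Z'$. Moreover $x_i\in B(z,2\rho)\subseteq B_i$. By Lemma~\ref{lem:lock}(a), the demands of this scale that pick the same $z$ pay at most $4w(z)$. So the whole scale pays at most $4w(Z')$.

Two-color a spanning forest of the graph on $Z'$, and delete from $Z$ the color class of larger weight. Each deleted point has a neighbor that remains, so the result is a $71\rho$-cover. Hence $w(Z')\le2\,(W(\rho)-W(128\rho))$. Summing over scales, the crowded demands pay at most
\[
8\sum_{u\in\mathbb{Z}}\big(W(2^u)-W(2^{u+7})\big)\le56\,w(Y).
\]

\paragraph{Clean demands.}
For a clean demand let $S_i=Y\cap B_i$. This set contains $f_i^*$ and $p_i$, and it lies in $B(x_i,a_i/150)$. We claim that for clean demands $i<j$,
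\begin{equation}\label{eq:nest}
S_i\cap S_j\ne\emptyset\quad\Longrightarrow\quad S_j\subseteq S_i .
\end{equation}
Indeed, a common point gives $d(x_i,x_j)\le(a_i+a_j)/150$. By \eqref{eq:basic}, $a_j\le a_i+d(x_i,x_j)$, and so $a_j\le2a_i$. Every $y\in S_j$ then has $d(x_i,y)\le(a_i+2a_j)/150\le a_i/30$, which proves the claim.

The family $\mathcal S$ of distinct sets $S_i$ is therefore laminar. This implies
\begin{equation}\label{eq:laminar}
\sum_{S\in\mathcal S}c(S)\le2w(Y).
\end{equation}
To see this, add all singletons of $Y$ to the family. We show by induction that the sum of $c(S')$ over its members $S'\subseteq S$ is at most $2w(S)-c(S)$, for every member $S$. For a singleton this is an equality. Any other member $S$ is partitioned by at least two children $T$, each with $c(T)\ge c(S)$. The sum is then at most $c(S)+\sum_T(2w(T)-c(T))\le2w(S)-c(S)$. Summing over the maximal members gives \eqref{eq:laminar}.

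Now fix an epoch and a set $S\in\mathcal S$. Consider the clean misses of that epoch whose set is $S$, and let $i$ be the last of them. Each earlier one $j$ has $p_j\in S\subseteq B_i$, so together they pay at most $\sigma_i^s<16\,c(B_i)\le16\,c(S)$. By Lemma~\ref{lem:local}, $a_i\le2c(S)$. These misses thus pay at most $18\,c(S)$.

Call $S$ \emph{old} in an epoch if it is the set of a clean demand in that epoch and also of a clean demand in an earlier epoch. By \eqref{eq:nest}, two sets that are old in the same epoch and intersect contain each other, and so are equal. The old sets of an epoch are therefore disjoint. Each contains a facility of $F^*$, so their values $c(S)$ sum to at most $w(F^*)$. Each set occurs in only one epoch in which it is not old. With \eqref{eq:laminar}, the clean misses of the round pay at most $18\,(2w(Y)+E\cdot w(F^*))$.

Adding the three bounds proves the lemma. \qed

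\appendix

\section{Evaluating the Depth}\label{sec:eval}

For a cascade $t_1<\dots<t_h$, write $y_j=n/t_j$. We use two tools.

\paragraph{Counting terms.}
If an interval $[\alpha,\alpha x]$ contains $u\ge1$ terms of a cascade of length $h$, then $u^{u-1}\le h^{u-1}\le x$. So it contains at most $\psi(x)$ terms. In particular $H(e)\le\psi(n)$ for every $e$. We also use that $\psi(2x^C)=O(\psi(x))$ for each constant $C$.

\paragraph{Building a cascade.}
Let $\Phi$ be non-decreasing, with $\Phi(0)=0$ and $\Phi(y)\ge y$ for $y\ge1$. Fix $h\ge2$ and $\ell\ge1$, and define
\[
Y_h=1,\qquad Y_j=2h\max\{Y_{j+1},\Phi(Y_{j+\ell})\}\quad(j<h).
\]
Here and in the next proof, a term whose index exceeds $h$ is omitted from the maximum.

\begin{lemma}\label{lem:build}
If $Y_1\le n$, there is a profile with $\ell$ levels and depth at least $h$ such that $e_1=\dots=e_{\ell-1}\equiv\infty$ and $\frac1n\sum_t\Phi(ne_\ell(t))\le1$.
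\end{lemma}
\begin{proof}
Set $t_h=n$. For $j=h-1,\dots,1$, set $M_j=\max\{y_{j+1},\Phi(y_{j+\ell})\}$ and $t_j=\lfloor n/(hM_j)\rfloor$. By downward induction, $2hM_j\le Y_j\le n$, so $t_j\ge1$ and $hM_j\le y_j\le2hM_j\le Y_j$. With $t_0=0$, let $e_\ell(t)=1/t_{j+\ell}$ if $t_{j-1}<t\le t_j$ and $j+\ell\le h$, and let $e_\ell(t)=0$ for all other $t$. This function is non-increasing, $(t_j)$ is a cascade, and
\[
\frac1n\sum_t\Phi(ne_\ell(t))\le\sum_{j\le h-\ell}\frac{\Phi(y_{j+\ell})}{y_j}\le\sum_{j\le h-\ell}\frac1h\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
By Theorems~\ref{thm:ub} and~\ref{thm:lb}, it suffices to find the largest depth of a profile that satisfies each condition.

\emph{Row (a).} The largest admissible profile is $\infty$ for $t<\tau$ and $R/n$ for $t\ge\tau$. A cascade has at most $\psi(\tau)$ terms below $\tau$. All terms after its first term of size at least $\tau$ lie in $[n/R,n]$. So its length is at most $\psi(\tau)+1+\psi(R)$. Conversely, $t_j=h^{j-1}$ is a cascade for $h=\psi(\tau)$. If $R\ge2$, then $t_j=\lceil n/R\rceil h^{j-1}$ is a cascade for $h=\psi(R/2)$. The constant profile $R/n$ also satisfies (b), (c) and (d), which gives the term $\Omega(\psi(R))$ in those rows.

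\emph{Upper bounds in rows (b)--(d).} Row (d) follows from $H(e)\le\psi(n)$. Rows (b) and (c) have the form $\frac1n\sum_i\Phi(z_i/R)\le1$, with $\Phi(y)=2^{y^2}-1$ and $\Phi(y)=y^q$. An admissible profile has $t\,\Phi(ne(t)/R)\le n$ for all $t$, and a cascade has $y_{j+1}\le ne(t_j)$. Hence
\begin{equation}\label{eq:rec}
\Phi(y_{j+1}/R)\le y_j .
\end{equation}
In row (c) this reads $\log y_{j+1}\le\log R+(\log y_j)/q$. As $y_1\le n$, we get $y_j\le2R^{q/(q-1)}$ once $q^{j-1}\ge\log n$. In row (b) it gives
\[
y_{j+1}\le R\sqrt{\log(1+y_j)}\le\max\{R^2,\log(1+y_j)\},
\]
so $y_j\le2R^2$ after $O(\log^*n)$ terms. In both rows, counting terms shows that only $O(\psi(R))$ further terms can follow.

\emph{Lower bounds in rows (b)--(d).} It suffices to treat $R=1$. Apply Lemma~\ref{lem:build} with $\ell=1$, so that $Y_j=2h\,\Phi(Y_{j+1})$.
\begin{itemize}
\item For $\Phi(y)=y$ we have $Y_1=(2h)^{h-1}$, which allows $h=\Omega(\psi(n))$.
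\item For $\Phi(y)=y^q$ we have $\log Y_1\le q^h\log(2h)/(q-1)$, which allows $h=\Omega(\log\log n)$.
\item For $\Phi(y)=2^{y^2}-1$ we have $Y_{h-1}=2h$ and $Y_j\le Y_{j+1}2^{Y_{j+1}^2}$ for $j\le h-2$. So $\log^*Y_1=O(h)$, which allows $h=\Omega(\log^*n)$.
\end{itemize}
For the last statement, replace $\Phi(y)$ by $\max\{\Phi(y),y\}$, which only strengthens the condition. For each $h$, the number $Y_1$ is finite and does not depend on $n$. So depth $h$ is reached for all large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
(i) Run Algorithm~\ref{alg:main} once for each predictor, and combine the $k$ runs by Theorem~\ref{thm:combine}. The ratio is $O(H(e)+\log k)$. The combined algorithm is itself a run of Algorithm~\ref{alg:main} on some sequence of forecasts, so its ratio is also $O(\psi(n))$. For the lower bound, $k$ identical predictors give $\Omega(H(e))$ by Theorem~\ref{thm:lb}. The tightness example of Section~\ref{sec:combine} gives $\Omega(\min\{\log k,\psi(n)\})$.

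(ii) The first claim follows from (i), the depth computed for row (c), and $\log k\le\sqrt{\log n}=O(\psi(n))$.

For the second claim, let $\ell=1+\lfloor\log k\rfloor$ and use the uniform forecast on the $k$ predictions. The condition then constrains exactly the level-$\ell$ errors. The forecasts of Theorem~\ref{thm:lbgen} are uniform on at most $2^{\ell-1}\le k$ points. So by Theorems~\ref{thm:ubgen} and~\ref{thm:lbgen}, it suffices to find the largest depth of a profile with $e_1=\dots=e_{\ell-1}\equiv\infty$ and $\frac1n\sum_t(ne_\ell(t))^q\le1$.

As in \eqref{eq:rec}, every cascade has $y_{j+\ell}^q\le y_j$. Since $2\le y_j\le n$ for $j<h$, it follows that $h=O(\ell\log\log n)$.

Conversely, take $\Phi(y)=y^q$ and $h=m\ell$ in Lemma~\ref{lem:build}. Put $Y_j=1$ for $j>h$, which does not affect the recursion. The sequence $(Y_j)$ is non-increasing, so applying the recursion $\ell$ times gives $Y_j\le(2h)^\ell Y_{j+\ell}^q$. Hence
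\[
\log Y_1\le\ell\log(2h)\,\frac{q^m}{q-1}.
\]
For $m=\lfloor\frac14\log_q\log n\rfloor$ and $\ell\le1+\sqrt{\log n}$, the right side is at most $\log n$ once $n$ is large in terms of $q$. The depth is therefore $\Omega(\log k\cdot\log\log n)$.
\end{proof}

\end{document}
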